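\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{appendix}
\usepackage{enumerate}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ve}{\mathbf{e}}
\renewcommand\Pr{{\mathbf P}}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Controlling polynomial edge dynamics in complex networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
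In the switchboard dynamics of Nepusz and Vicsek, the state variables sit on the
edges of a directed network and each vertex mixes its inbound signals linearly.
Their theorem gives the minimum sets of driver nodes, and they asked what happens
under nonlinearity. Here we extend the theorem to polynomial mixing with a
prescribed set of monomials at each vertex. Throughout, the outbound edges of a
vertex share one damping term. Suppose that, at vertices on directed cycles, the
highest power of each variable is odd and occurs only as a pure power. Then some
choice of coefficients makes the system globally controllable in every positive
time if and only if the driver nodes reach every edge and include every vertex
whose out-degree exceeds an explicit capacity. If all monomials of degree at most
$r$ are allowed and $r$ is odd, the capacity at in-degree $k\ge1$ is
$\binom{k+r}{r}-\frac{r+1}{2}$; the case $r=1$ is the original theorem. For any
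common degree bound $r$, odd or even, we also find the exact rules for strong
accessibility and for controllability with almost all coefficients. For odd
$r\ge3$, the fraction of driver nodes in Erd\H{o}s--R\'enyi networks decays
exponentially with the mean degree instead of tending to $1/2$.
\end{abstract}

A basic question about a networked dynamical system is where it has to be
actuated so that it can be steered between arbitrary states. For linear dynamics
on the nodes, structural controllability \cite{lin74} turns this question into a
matching problem \cite{liu11}. Nepusz and Vicsek \cite{nepusz12} placed the
state variables on the edges and obtained a simpler answer. A minimum driver set
consists of the \emph{divergent} vertices, whose out-degree exceeds their
in-degree, together with one vertex from each \emph{balanced} component, that is,
each connected component that has an edge and in which every vertex has equal
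in- and out-degree. Pang et al.\ \cite{pang17} extended this analysis to
prescribed mixing matrices. The extensions known to us keep the mixing linear,
although nonlinearity is among the open problems listed in \cite{nepusz12}.

General results on nonlinear networks do not settle that problem. With
unrestricted nonlinearities, one driver node per source strong component gives
structural accessibility \cite{angulo20}, but accessibility is much weaker than
controllability. Jurdjevic and Kupka \cite{jurdjevic85} gave an algebraic
controllability criterion for homogeneous polynomial systems of odd degree. The
work closest to ours is the structural version of this criterion by Pickard et
al.\ \cite{pickard26}. They treat homogeneous systems with arbitrary sparsity
patterns, and for odd degree they prove hypergraph conditions that are necessary,
and are sufficient under an additional restriction on feedback. For inhomogeneous
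systems of odd degree, the terms of top degree give a sufficient condition
\cite{inference25}, which ignores what the lower terms contribute.

In this paper we determine that contribution exactly for edge dynamics, under
the assumptions on damping and parity stated below. The answer is again a local
rule. The in-degree of a vertex is replaced by a capacity, which is read off from
the convex layers of the even exponents available at the vertex.

\section{Polynomial switchboard dynamics in complex networks}

Let $G(V,E)$ be a finite digraph, with loops and parallel edges allowed. The
inbound and outbound edges of $v$ form the sets $\In(v)$ and $\Out(v)$, of sizes
$d_v^-$ and $d_v^+$. A state is a vector $x\in\R^E$, and $y_v^-$ and $y_v^+$ are
its restrictions to $\In(v)$ and $\Out(v)$. We study
\begin{equation}
\dot y_v^+=F_v(y_v^-)-\tau_v\,y_v^+ + u_v \qquad (v\in V),
\label{eq:sbd}
\end{equation}
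where the damping terms $\tau_v$ are arbitrary fixed real numbers. The input
$u=(u_v)$ is piecewise continuous and vanishes outside a set $B\subseteq E$ of
\emph{driven edges}. Choosing a set $D$ of \emph{driver nodes} means taking
$B=\bigcup_{v\in D}\Out(v)$.

Each vertex has a \emph{dictionary} $\cA_v$, which is a finite set of nonconstant
monomials in the variables $x_a$, $a\in\In(v)$. It is empty if $d_v^-=0$. The
components $F_b$, $b\in\Out(v)$, of the \emph{mixing map} $F_v$ are real linear
combinations of these monomials, and their coefficients are the free parameters
of the model. The dictionary $\{x_a:a\in\In(v)\}$ gives the linear dynamics of
\cite{nepusz12}. The theorem there is stated for damping terms that may differ
between the outbound edges of a vertex, but its lower bound does not hold in that
generality; see Section~\ref{sec:limits}.

We call the system \emph{controllable} if, for every $T>0$, any state can be
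steered exactly to any other in time $T$. For linear maps this is the usual
notion. It is \emph{structurally controllable} if it is controllable for some
choice of the coefficients. It is \emph{strongly accessible} from $x$ if, for all
small $T>0$, the set of states reachable from $x$ at time $T$ has nonempty
interior.

A monomial $x_a^p\in\cA_v$ is a \emph{dominant power} of $x_a$ if every other
monomial of $\cA_v$ has degree less than $p$ in $x_a$. Our hypothesis on the
dictionaries is the following.
\begin{itemize}
\item[(H)] If $v$ lies on a directed cycle, then every variable $x_a$,
$a\in\In(v)$, has a dominant power in $\cA_v$, and its exponent is odd.
\end{itemize}
This holds on every network if each vertex may use all monomials up to an odd
degree $r_v$. On acyclic networks it holds for all dictionaries.

\section{Structural controllability of the polynomial switchboard dynamics}
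\label{sec:main}

Identify each monomial $x^\alpha$ of a dictionary $\cA$ with its exponent vector
$\alpha$, and call it \emph{even} if all entries of $\alpha$ are even. Let $Z_0$
be the set of even members of $\cA$. We peel it towards the origin:
\begin{equation}
K_j=\conv(\{0\}\cup Z_j),\qquad
K_j^\circ=\bigcup_{0\le\theta<1}\theta K_j,\qquad
Z_{j+1}=Z_j\cap K_j^\circ .
\label{eq:peel}
\end{equation}
Each step removes at least the members of largest total degree. The \emph{depth}
$\ell$ of $\cA$ is the least $j$ with $Z_j=\emptyset$. Define
\begin{equation}
\mu=|\cA|,\qquad \kappa=|\cA|-\ell,\qquad \gamma=|\cA\setminus K_0| ,
\end{equation}
and write $\mu_v,\kappa_v,\gamma_v$ for the values at $v$. We call $\kappa_v$ the
\emph{capacity} of $v$. Table~\ref{tab:cap} lists some examples. For the complete
and additive dictionaries, $K_j$ is the simplex of exponents of total degree at
most $2\lfloor r/2\rfloor-2j$, so that $\ell=\lfloor r/2\rfloor$.

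\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}\hline
Dictionary & $\mu$ & $\kappa$ & $\gamma$\\ \hline
Linear ($r=1$) & $k$ & $k$ & $k$\\
Complete (degrees $1,\dots,r$), $r$ odd & $\binom{k+r}{r}-1$ &
 $\binom{k+r}{r}-\frac{r+1}{2}$ & $\binom{k+r-1}{r}$\\
Complete (degrees $1,\dots,r$), $r$ even & $\binom{k+r}{r}-1$ &
 $\binom{k+r}{r}-\frac{r+2}{2}$ & $0$\\
Additive ($x_a,\dots,x_a^r$ for each $a$), $r$ odd & $kr$ & $kr-\frac{r-1}{2}$ & $k$\\
Homogeneous (degree $r$), $r$ odd & $\binom{k+r-1}{r}$ & $\binom{k+r-1}{r}$ &
 $\binom{k+r-1}{r}$\\ \hline
\end{tabular}
\caption{Thresholds at a vertex of in-degree $k\ge1$ for strong accessibility
($\mu$), structural controllability ($\kappa$) and controllability with almost
all coefficients ($\gamma$), under the hypotheses of Theorems~\ref{th:access},
\ref{th:main} and \ref{th:generic} respectively. All three vanish for $k=0$.}
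\label{tab:cap}
\end{table}

Call a vertex \emph{overloaded} if $d_v^+>\kappa_v$. A \emph{root component} is a
strong component that contains an edge and that no edge enters from outside. Our
key result, proved as Theorem~\ref{th:main} in the Appendix, is this:
\begin{quote}\itshape
Under (H), the minimum driver sets for structural controllability of
\eqref{eq:sbd} consist of all overloaded vertices and one arbitrary vertex from
each root component without an overloaded vertex.
\end{quote}
The theorem also describes all sets of driven edges that suffice, and gives their
minimum size. Once the capacities are known, an optimal configuration is found in
$O(|V|+|E|)$ time by computing the strong components.

For linear maps, overloaded means divergent. The sum of $d_v^+-d_v^-$ over a root
component counts the edges leaving it, so a root component without a divergent
vertex is a balanced component. Conversely, a balanced component is Eulerian and
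hence a root component. We thus recover the theorem of \cite{nepusz12}.

Two other questions, which have the same answer in the linear case, now have
different thresholds. For strong accessibility the rule holds with $\mu_v$ in
place of $\kappa_v$, and the dominant powers need not be odd
(Theorem~\ref{th:access}). For controllability with almost all coefficients it
holds with $\gamma_v$, provided that $G$ is acyclic or that all dictionaries come
from one row of Table~\ref{tab:cap} with a common $r$
(Theorem~\ref{th:generic}). For instance, an undriven vertex with two inbound
edges can serve two outbound edges if it is linear. If it is cubic, it can serve
four with typical coefficients, eight with well-chosen ones, and nine if
accessibility is enough. A criterion that uses only the terms of top degree stops
at four.

The proof has three parts. First, the capacity is the largest dimension of a
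space of polynomials on the dictionary in which no nonzero member is bounded
below. Such a member would impose a one-sided constraint on the state. Second, a
vertex within its capacity can be given a map that passes control to all its
outbound edges once \emph{all} its inbound edges are under control. On a cycle
this reasoning would be circular. The third part resolves the circularity by an
ordered cover of $G$ with walks, along which the dominant powers pass control one
edge at a time.

\section{Analytical results for model networks}

Consider Erd\H{o}s--R\'enyi digraphs on $n$ vertices with edge probability $c/n$,
and complete dictionaries of odd degree $r$. Write $\kappa(k)$ for the capacity at
in-degree $k$. As $n\to\infty$, the expected fraction of driver nodes tends to
\begin{equation}
n_D=\Pr\bigl(X>\kappa(Y)\bigr),
\label{eq:er}
\end{equation}
where $X$ and $Y$ are independent Poisson variables of mean $c$. For $r=1$ this
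tends to $1/2$ as $c\to\infty$ \cite{nepusz12}. For fixed odd $r\ge3$ we find
instead
\begin{equation}
n_D=\exp\bigl(-c+O(c^{1/r}\log c)\bigr)\qquad(c\to\infty).
\label{eq:er2}
\end{equation}
The same estimate holds if controllability is required for almost all
coefficients (Appendix~\ref{app:er}). The need to drive half the vertices of a
dense random network therefore disappears already with cubic mixing.

\section{The effect of even degrees and unequal damping}
\label{sec:limits}

Neither assumption of the key result can simply be dropped.
Proposition~\ref{pr:loop} gives a network with one quadratic vertex, carrying a
loop, for which the rule fails. The lower bound on the driver set is nevertheless
valid for all dictionaries. For complete dictionaries of even degree $r\ge4$, the
rule becomes sufficient if $\kappa_v$, which has order $(d_v^-)^r$, is lowered by
$(d_v^-)^2$ at the vertices on cycles. Indeed, deleting the $(d_v^-)^2$ monomials
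$x_a^{r-1}x_b$, $a,b\in\In(v)$, restores (H), and by Lemma~\ref{lem:cap} each
deletion lowers the capacity by at most one.

Now let the damping term depend on the edge. The mixing maps constructed for
Theorem~\ref{th:main} remain controllable for every such damping, but fewer driver
nodes may suffice, as Cowan et al.\ \cite{cowan12} observed for nodal dynamics.
Proposition~\ref{pr:hard} shows that the minimum is then NP-hard to compute, even
for linear maps on acyclic networks.

\section{Conclusions}

With one damping term per vertex and under (H), the rule of Nepusz and Vicsek
keeps its form for polynomial mixing. The in-degree is replaced by the number of
available monomials minus the number of convex layers of the even ones.
Accessibility, structural controllability and controllability with almost all
coefficients separate into three local thresholds. We have not determined the
minimum driver sets for structural controllability when vertices on cycles
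violate (H). Quadratic mixing on networks with cycles is the first open case.

\appendix
\appendixpage

\section{Structural controllability}

\subsection{Controllability conditions}

Write \eqref{eq:sbd} as $\dot x=f(x)+u$. Let $\ve_a$ be the unit vector of the
edge $a$, and regard $\R^J$ as a subspace of $\R^E$ for $J\subseteq E$. In this
subsection the damping may depend on the edge. The methods used here are
classical: saturation \cite{jurdjevic85}, convexification \cite{agrachev05}, and
a waiting argument that also appears in \cite{glattholtz18}. We prove the forms
that we need.

Let $\cL$ be the smallest Lie algebra of vector fields that contains the constant
fields $\ve_b$, $b\in B$, and satisfies $[f,\cL]\subseteq\cL$. We use the
following theorem of Sussmann and Jurdjevic \cite{sussmann72} (see also
\cite[Chapter~3]{nijmeijer90}): \emph{if the fields of $\cL$ span $\R^E$ at $x$,
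then the system is strongly accessible from $x$.}

Let $\cM$ consist of the combinations of fields of $\cL$ with polynomial
coefficients. It has the same span as $\cL$ at every point. By the Leibniz rule it
is a Lie algebra with $[f,\cM]\subseteq\cM$. Let $\cR\subseteq\R^E$ be the
subspace of constant fields in $\cM$. Bracketing with a constant field is
differentiation along it. Hence every derivative of $f$ of positive order along
vectors of $\cR$ lies in $\cM$.

Write $x\to_t z$ if, for every $\varepsilon>0$, some input leads from $x$ to within
$\varepsilon$ of $z$ in time less than $t+\varepsilon$. By continuous dependence
on initial conditions, $x\to_t y\to_{t'}z$ implies $x\to_{t+t'}z$. Also, if
$x\to_{t_n}z_n$ with $t_n\to t$ and $z_n\to z$, then $x\to_t z$. Let
\[
\cS=\{s\in\R^E:\ x\to_0x+\lambda s\ \text{ for all }x\in\R^E,\ \lambda\in\R\}.
\]
This is a subspace. It contains $\R^B$, as one sees by applying the input
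$\lambda s/t$ for time $t$ and letting $t\to0$. By definition, $\cR$ contains
$\R^B$ too.

\begin{lemma}\label{lem:exact}
If $\cS=\cR=\R^E$, then the system is controllable.
\end{lemma}

\begin{proof}
Fix $x$, $z$ and $T>0$. The time-reversed system has the same algebra $\cL$, so it
is strongly accessible from $z$. Hence there are $t_1\in(0,T)$ and a nonempty open
set $\Omega$ from each point of which $z$ can be reached in time exactly $t_1$.
Choose an open ball $\Omega'$ and $\eta>0$ such that uncontrolled trajectories
starting in $\Omega'$ stay in $\Omega$ during $[0,\eta]$.

It remains to be in $\Omega$ at time $T-t_1$. Since $\cS=\R^E$, we can enter
$\Omega'$ from any state as quickly as we wish, and we do so from $x$ before time
$T-t_1$. As long as more than $\eta$ remains until $T-t_1$, we run without input
for time $\eta$ and then return to $\Omega'$ in less than the remaining time.
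After finitely many rounds at most $\eta$ remains, and we spend it without input.
\end{proof}

\begin{lemma}\label{lem:relay}
Let $s,s'\in\R^E$ and $p\ge1$. Suppose that $f(x+\rho s)-\rho^ps'$, as a
polynomial in $x$ and $\rho$, has degree less than $p$ in $\rho$. If $s\in\cR$,
then $s'\in\cR$. If $s\in\cS$ and $p$ is odd, then $s'\in\cS$.
\end{lemma}

\begin{proof}
The $p$th derivative of $f$ along $s$ is $p!\,s'$, which gives the first claim.
For the second, fix $x$ and $\lambda\ne0$. Let $\rho$ have the sign of $\lambda$,
so that $t=\lambda/\rho^p>0$. Let $\xi(\cdot)$ be the uncontrolled trajectory from
$x+\rho s$, and put $w(\theta)=\xi(\theta t)-\rho s$. Then $w(0)=x$ and
\[
w'=\lambda\rho^{-p}f(w+\rho s)=\lambda s'+O(1/|\rho|),
\]
uniformly for bounded $w$. So $w$ exists on $[0,1]$ for large $|\rho|$, and
$w(1)\to x+\lambda s'$ as $|\rho|\to\infty$. Since
$x\to_0x+\rho s\to_t w(1)+\rho s\to_0w(1)$ and $t\to0$, we get
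$x\to_0x+\lambda s'$.
\end{proof}

We call a family of polynomials \emph{two-sided} if no nontrivial linear
combination of its members is bounded below. Such a family is linearly
independent.

\begin{lemma}\label{lem:complete}
Consider the family $(F_b)_{b\in\Out(v)\setminus B}$ at a vertex $v$.
\begin{enumerate}[(i)]
\item If it is linearly independent and $\R^{\In(v)}\subseteq\cR$, then
$\R^{\Out(v)}\subseteq\cR$.
\item If it is two-sided and $\R^{\In(v)}\subseteq\cS$, then
$\R^{\Out(v)}\subseteq\cS$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variables of $\In(v)$ enter $f$ only through $F_v$ and through their own
damping terms.

(i) Write $F_v=\sum_{\alpha\in\cA_v}c_\alpha x^\alpha$ with
$c_\alpha\in\R^{\Out(v)}$. For $\alpha\in\cA_v$, the field $\partial^\alpha f$
lies in $\cM$. Up to a constant vector of $\R^{\In(v)}$, it equals
$\alpha!\,c_\alpha$ plus polynomial multiples of vectors $c_\beta$ with
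$|\beta|>|\alpha|$. Downward induction on the degree gives $c_\alpha\in\cR$ for all
$\alpha$. By linear independence, the projections of these vectors span
$\R^{\Out(v)\setminus B}$. As $\R^B\subseteq\cR$, the claim follows.

(ii) Put $J=\In(v)\cup B$ and $N=\Out(v)\setminus J$, so that $\R^J\subseteq\cS$.
Let $\Phi=(F_b)_{b\in N}$. The convex hull of the image of $\Phi$ is $\R^N$, since
otherwise it would lie in a half-space and the family would not be two-sided.

Fix a state $x$ and a vector $s\in\R^N$, and let $y$ denote the coordinates
outside $J$. Suppose that the coordinates in $\In(v)$ equal $\xi$ and those in
$J\setminus\In(v)$ have their initial values. Then $\dot y=\Phi(\xi)+g(y)$, where
$g$ is a polynomial map that does not depend on $\xi$. Given $\delta>0$, write
$s/\delta$ as a finite convex combination $\sum_i\theta_i\Phi(\xi_i)$.

A round of length $h$ does the following for each $i$ in turn. Translate along
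$\R^J$ so that the coordinates in $\In(v)$ become $\xi_i$ and the other
coordinates in $J$ take their initial values, and then run without input for time
$\theta_ih$. One round maps $y$ to
\[
y+h\bigl(s/\delta+g(y)\bigr)+O(h^2),
\]
uniformly for bounded $y$ when $\delta$ is fixed. This is a consistent one-step
scheme for $\dot y=s/\delta+g(y)$. For small $\delta$, the solution $y_\delta$ of
this equation exists on $[0,\delta]$ and satisfies
$y_\delta(\delta)=y(0)+s+O(\delta)$. Perform $m$ rounds of length $\delta/m$,
restore the coordinates in $J$, and let $m\to\infty$. This gives
$x\to_\delta x+s+O(\delta)$. Letting $\delta\to0$ yields $x\to_0x+s$. Hence
$\R^N\subseteq\cS$.
\end{proof}

\subsection{Proof of the key result}

\begin{definition}[Admissible set]
Let $c=(c_v)$ be nonnegative integers with $c_v=0$ whenever $d_v^-=0$. A set
$B\subseteq E$ is \emph{$c$-admissible} if
\begin{enumerate}[(a)]
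\item every edge is the last edge of a directed walk whose first edge is in $B$,
and
\item $|\Out(v)\setminus B|\le c_v$ for every vertex $v$.
\end{enumerate}
\end{definition}

We begin with the obstructions to control. From here on the damping is as in
\eqref{eq:sbd}.

\begin{lemma}\label{lem:obstruct}
If (a) fails, the system is neither controllable nor strongly accessible from any
state. The same holds if some family $(F_b)_{b\in\Out(v)\setminus B}$ is linearly
dependent. If some such family is not two-sided, the system is not controllable.
\end{lemma}

\begin{proof}
An edge that violates (a) is undriven, and all edges entering its tail violate (a)
too. These edges therefore evolve independently of the input.

Next, suppose that a nontrivial combination $\sum\lambda_bF_b$ over
$\Out(v)\setminus B$ is at least $-C$ everywhere. Then $w=\sum\lambda_bx_b$ obeys
\begin{equation}
\dot w\ge-C-\tau_vw .
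\label{eq:onesided}
\end{equation}
So $w(T)$ has a lower bound that does not depend on the input. If the combination
is zero, then $w(T)=e^{-\tau_vT}w(0)$, and the states reachable at time $T$ lie in
a hyperplane.
\end{proof}

The next lemma explains the capacity. Its proof uses the familiar fact that the
Newton polytope of a nonnegative polynomial has even vertices \cite{reznick78}, in
a version for polynomials bounded below. We write $\supp P$ for the set of
exponents that occur in $P$.

\begin{lemma}\label{lem:cap}
Let $\cA$ be a dictionary in $k$ variables.
\begin{enumerate}[(i)]
\item If $P\in\spn\cA$ is bounded below, then $\supp P\subseteq K_0$.
\item The largest dimension of a subspace $U\subseteq\spn\cA$ with no nonzero
member bounded below is $\kappa$. Some such subspace of dimension $\kappa$
contains every monomial of $\cA$ that is not even.
\end{enumerate}
\end{lemma}

\begin{proof}
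(i) For $\omega\in\R^k$, let $P_\omega$ be the sum of those terms of $P$ whose
exponent $\beta$ satisfies $\omega\cdot\beta=1$. If $P$ is bounded below and
$\omega\cdot\beta\le1$ on $\supp P$, then
\begin{equation}
P_\omega(x)=\lim_{t\to\infty}t^{-1}P(t^{\omega_1}x_1,\dots,t^{\omega_k}x_k)\ge0 .
\label{eq:face}
\end{equation}
A nonzero vertex $\beta$ of $\conv(\{0\}\cup\supp P)$ is the unique maximizer of
some $\omega$ on this polytope, and we may scale $\omega$ so that
$\omega\cdot\beta=1$. Then $P_\omega$ is a nonzero multiple of $x^\beta$, so
$\beta$ is even by \eqref{eq:face}. Thus all nonzero vertices lie in $Z_0$, which
proves (i).

(ii) We first bound the dimension from above. Let
$q_j=\sum_{\alpha\in Z_j}x^\alpha$. An exponent $\beta\in\theta K_j$ has the form
$\sum_{\alpha\in Z_j}\lambda_\alpha\alpha$ with $\lambda_\alpha\ge0$ and
$\sum\lambda_\alpha\le\theta$. Hence
\begin{equation}
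|x^\beta|=\prod_{\alpha\in Z_j}(x^\alpha)^{\lambda_\alpha}\le(1+q_j)^\theta .
\label{eq:dominate}
\end{equation}
It follows that, for $j<i<\ell$, we have $q_i\le C(1+q_j)^\theta$ with some
$\theta<1$. Consider a nontrivial combination of $q_0,\dots,q_{\ell-1}$ whose first
nonzero coefficient is positive. By this estimate it is bounded below and
unbounded above. So the $q_j$ span a space of dimension $\ell$ in which every
member or its negative is bounded below. This space meets $U$ only in $0$, whence
$\dim U\le|\cA|-\ell$.

We now construct $U$. For $j<\ell$, describe $K_j$ by finitely many linear
inequalities. Their right-hand sides are nonnegative because $0\in K_j$. Scale
those with a positive right-hand side to the form $\omega\cdot\beta\le1$, and let
$W_j$ be the set of these vectors $\omega$. If $\beta\in K_j$ satisfies
$\omega\cdot\beta<1$ for all $\omega\in W_j$, then $(1+\varepsilon)\beta\in K_j$ for
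small $\varepsilon>0$, so $\beta\in K_j^\circ$. Define
\[
L_j(P)=\sum_{\omega\in W_j}\int_{[-1,1]^k}P_\omega(x)\,dx,\qquad
U=\{P\in\spn\cA:\ L_j(P)=0\text{ for all }j<\ell\}.
\]
The $L_j$ are linear and vanish on monomials that are not even. So $U$ contains
these monomials and $\dim U\ge|\cA|-\ell$.

Let $P\in U$ be bounded below. We show by induction that $\supp P\subseteq K_j$ for
$0\le j\le\ell$. The case $j=0$ is (i). Assume the inclusion for some $j<\ell$. By
\eqref{eq:face}, $P_\omega\ge0$ for all $\omega\in W_j$. Since $L_j(P)=0$, all these
polynomials vanish, and therefore $\supp P\subseteq K_j^\circ$. The nonzero vertices
of $\conv(\{0\}\cup\supp P)$ then lie in $Z_0\cap K_j^\circ$. This set equals
$Z_{j+1}$, because the sets $K_j^\circ$ decrease with $j$. Hence
$\supp P\subseteq K_{j+1}$. Finally, $K_\ell=\{0\}$ and $P$ has no constant term, so
$P=0$.
\end{proof}

A \emph{trail} is a directed walk without repeated edges. The next lemma refines
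the cover by walks used in \cite{nepusz12}, and likewise relies on Hierholzer's
splicing of closed trails. The new requirement is the order of the trails.

\begin{lemma}\label{lem:trails}
If $B$ satisfies (a), then $E$ can be partitioned into trails
$\Gamma_1,\dots,\Gamma_m$ such that, for each $i$:
\begin{enumerate}[(i)]
\item the first edge of $\Gamma_i$ is in $B$, or it leaves a vertex whose inbound
edges all lie in $\Gamma_1,\dots,\Gamma_{i-1}$;
\item the remaining edges of $\Gamma_i$ form a closed trail, possibly empty.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct the trails one by one and maintain the following invariant: no head
of a used edge lies on a directed cycle of unused edges.

Suppose that unused edges remain. We claim that one of them satisfies (i). This is
clear if one of them is in $B$, so assume that none is. In the digraph formed by
the unused edges and their endpoints, take a strong component $C$ that no unused
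edge enters from outside. Suppose that $C$ contains an unused edge. Then every
vertex of $C$ lies on a cycle of unused edges. By the invariant, every edge of $G$
with head in $C$ is unused, so it has its tail in $C$ and is not in $B$. A walk
that ends in $C$ therefore contains no edge of $B$, contrary to (a). Thus $C$ is a
single vertex with no unused inbound edge. It has an unused outbound edge, and
this edge satisfies (i).

Start the new trail with an edge that satisfies (i), and let $w$ be its head.
Continue with a longest closed trail at $w$ made of the other unused edges. The
heads of the newly used edges are $w$ and the vertices of this closed trail. If one
of them lay on a cycle of edges that are still unused, we could splice that cycle
in and obtain a longer closed trail. So the invariant is preserved.
\end{proof}

We can now state the key result in full.

\begin{theorem}\label{th:main}
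Assume (H). The dynamics \eqref{eq:sbd} is structurally controllable from
$B\subseteq E$ if and only if $B$ is $\kappa$-admissible. Consequently, the minimum
driver sets consist of all vertices with $d_v^+>\kappa_v$ and one arbitrary vertex
from each root component that contains no such vertex. If there are $\nu$ such
components, the minimum number of driven edges is
\[
\nu+\sum_{v\in V}\max(d_v^+-\kappa_v,\,0).
\]
The necessity of $\kappa$-admissibility does not require (H).
\end{theorem}

\begin{proof}
\emph{Necessity.} By Lemma~\ref{lem:obstruct}, controllability implies (a) and
makes every family $(F_b)_{b\in\Out(v)\setminus B}$ two-sided.
Lemma~\ref{lem:cap} then gives (b).

\emph{Construction of the maps.} Let $B$ be $\kappa$-admissible, and take the
trails of Lemma~\ref{lem:trails}. Call $(a,b)$ a \emph{relay} at $v$ if $b\notin B$
directly follows $a$ in one of the trails and $v$ is the head of $a$. Such an edge
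$b$ belongs to a closed trail, so $v$ lies on a directed cycle. By (H), $x_a$ has a
dominant power $x_a^{p_a}\in\cA_v$ with $p_a$ odd. Distinct relays have distinct
first edges and distinct second edges.

Put $F_b=0$ for $b\in B$, and $F_b=x_a^{p_a}$ for each relay $(a,b)$. Let $U_v$ be
the subspace of dimension $\kappa_v$ from Lemma~\ref{lem:cap}(ii). It contains the
monomials assigned to the relays at $v$, since they are not even. So $U_v$ is the
direct sum of their span and the subspace $U_v'$ of its members in which none of
these monomials occurs. By (b), we can assign linearly independent members of
$U'_v$ to the remaining edges of $\Out(v)\setminus B$. The family
$(F_b)_{b\in\Out(v)\setminus B}$ is then linearly independent and lies in $U_v$, so
it is two-sided.

\emph{Controllability.} List the edges in the order in which
$\Gamma_1,\dots,\Gamma_m$ traverse them. We prove by induction along this list that
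$\ve_b\in\cS\cap\cR$ for every edge $b$. This is known for $b\in B$. If $b\notin B$
is the first edge of a trail, then all edges entering its tail come earlier, and
Lemma~\ref{lem:complete} applies.

Otherwise there is a relay $(a,b)$ at some vertex $v$, and $\ve_a\in\cS\cap\cR$.
The monomial $x_a^{p_a}$ occurs in $F_b$ and in no other component of $F_v$. All
other monomials of $\cA_v$ have smaller degree in $x_a$. Outside $F_v$, the
variable $x_a$ occurs only in its damping term $-\tau x_a\ve_a$. Hence
Lemma~\ref{lem:relay} applies with $s=\ve_a$ and $p=p_a$, where $s'=\ve_b$ if
$p_a>1$ and $s'=\ve_b-\tau\ve_a$ if $p_a=1$. In both cases $\ve_b\in\cS\cap\cR$.
This completes the induction, and Lemma~\ref{lem:exact} gives controllability.

\emph{Minimum sets.} Given (b), condition (a) holds if and only if every root
component contains an edge of $B$. It implies this, because a walk that ends in a
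root component lies entirely in it. Conversely, every edge can be reached from a
root component or from a vertex of in-degree zero, and by (b) all edges leaving
such a vertex are driven.

For a driver set $D$, condition (b) says that $D$ contains all overloaded vertices.
A root component contains a driven edge exactly when it meets $D$. This gives the
minimum driver sets. For a general set $B$, each overloaded vertex needs
$d_v^+-\kappa_v$ driven outbound edges, and each of the $\nu$ components needs one
more. This number is attained: at an overloaded vertex of a root component, we
choose one of the driven edges inside the component.
\end{proof}

In this construction each $F_b$ depends only on edges that precede $b$ in the
list, so solutions exist for all time. The maps do not depend on the damping, and
the proof of controllability is valid for damping terms that vary from edge to
edge.

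If all $\tau_v\ne0$, the theorem also holds when the steering time may depend on
the initial and final states. Indeed, \eqref{eq:onesided} then makes the half-space
$w\ge-C/\tau_v$ invariant, and the edges that violate (a) stay at zero if they all
start there.

\subsection{Accessibility and typical coefficients}

The last step of the proof of Theorem~\ref{th:main} applies to any thresholds $c$.
The next two theorems therefore also determine the minimum numbers of driver nodes
and driven edges.

\begin{theorem}\label{th:access}
Suppose that at every vertex on a directed cycle each variable has a dominant
power, of either parity. If $B$ is $\mu$-admissible, then some choice of
coefficients makes \eqref{eq:sbd} strongly accessible from every state, and for
each given state almost every choice makes it strongly accessible from that state.
Otherwise it is not strongly accessible from any state, whatever the coefficients.
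\end{theorem}

\begin{proof}
The last claim follows from Lemma~\ref{lem:obstruct}. For the first, repeat the
construction in Theorem~\ref{th:main} with $U_v=\spn\cA_v$. The statements about
$\cR$ in Lemmas~\ref{lem:relay} and \ref{lem:complete} need neither odd exponents
nor two-sidedness, so the same induction gives $\cR=\R^E$. Thus $\cL$ spans $\R^E$
at every state. At a given state, choose $|E|$ iterated brackets from $\cL$ that are
linearly independent there. Their determinant at this state is a nonzero polynomial
in the coefficients, so it vanishes only on a null set.
\end{proof}

\begin{theorem}\label{th:generic}
Suppose that $G$ is acyclic, or that all vertices of positive in-degree have
dictionaries from one row of Table~\ref{tab:cap} with the same $r$. If $B$ is
$\gamma$-admissible, then \eqref{eq:sbd} is controllable for almost all
coefficients. Otherwise it is uncontrollable on a nonempty open set of
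coefficients.
\end{theorem}

\begin{proof}
At a vertex $v$, let $\pi$ be the projection of $\spn\cA_v$ onto the span of the
$\gamma_v$ monomials outside $K_0$.

\emph{Necessity.} If (a) fails, Lemma~\ref{lem:obstruct} applies. Suppose that $v$
has more than $\gamma_v$ undriven outbound edges. Assign the monomials outside
$K_0$ to $\gamma_v$ of them, and $q_0=\sum_{\alpha\in Z_0}x^\alpha$ to one more.
After any small perturbation, the images under $\pi$ of the first $\gamma_v$
components are still a basis. Subtracting a small combination of these components
from the last one therefore leaves $q_0+P$, where $\supp P\subseteq K_0$ and $P$
has small coefficients. By \eqref{eq:dominate} with $\theta=1$, we have
$|P|\le1+q_0$, so $q_0+P\ge-1$. Lemma~\ref{lem:obstruct} applies again.

\emph{Sufficiency for acyclic $G$.} For almost all coefficients and every $v$, the
polynomials $\pi F_b$, $b\in\Out(v)\setminus B$, are linearly independent. By
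Lemma~\ref{lem:cap}(i), the corresponding families $(F_b)$ are two-sided. Applying
Lemma~\ref{lem:complete} to the vertices in topological order gives
$\cS=\cR=\R^E$, and Lemma~\ref{lem:exact} gives controllability.

\emph{Sufficiency for Table~\ref{tab:cap}.} If $r$ is even, then $B=E$ and
Lemma~\ref{lem:exact} applies directly. Let $r$ be odd. Then $\gamma_v$ is the
number of monomials of degree $r$ in $\cA_v$, and these include every $x_a^r$. Let
$Q$ be the homogeneous part of $f$ of degree $r$. By Lemma~\ref{lem:relay} with
$p=r$, the map $Q$ sends $\cS\cap\cR$ into itself. It therefore suffices to show
that the smallest $Q$-invariant subspace $W_Q\supseteq\R^B$ is $\R^E$ for almost
all coefficients.

We first find one such choice. Take the relays from the proof of
Theorem~\ref{th:main}. Put $F_b=0$ on $B$ and $F_b=x_a^r$ for each relay $(a,b)$,
and give the other outbound edges of each vertex distinct unused monomials of
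degree $r$. For a relay $(a,b)$ we have $Q(\ve_a)\equiv\ve_b$ modulo $\ve_a$. For
$s\in\R^{\In(v)}$ we have $Q(s)\equiv F_v(s)$ modulo $\R^{\In(v)}$, and the vectors
$F_v(s)$ span $\R^{\Out(v)\setminus B}$. Induction along the trails gives
$W_Q=\R^E$.

For this choice, a basis of $\R^E$ arises from the vectors $\ve_b$, $b\in B$, by
finitely many linear combinations and applications of $Q$. Perform the same
operations, with the same scalars, for variable coefficients. The resulting vectors
lie in $W_Q$, and their determinant is a nonzero polynomial in the coefficients.
\end{proof}

\section{Analytical results}

\subsection{Erd\H{o}s--R\'enyi digraphs}\label{app:er}

The out- and in-degree of a vertex are independent and converge in distribution to
$X$ and $Y$. Root components are disjoint and each contains a cycle. For any $L$,
their number is therefore at most $n/L$ plus the number of cycles of length at most
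$L$. The expected number of these cycles is at most $\sum_{i\le L}c^i$. So root
components contribute $o(n)$ driver nodes in expectation, and
Theorem~\ref{th:main} gives \eqref{eq:er}.

For \eqref{eq:er2}, the event $\{Y=0,\,X\ge1\}$ gives $n_D\ge e^{-c}(1-e^{-c})$. In
the other direction, $\kappa(k)\ge\gamma(k)\ge k^r/r!$. Put
$k_0=\lceil(4c\,r!)^{1/r}\rceil$. For $c\ge1$, Markov's inequality applied to $e^X$
gives
\[
n_D\le\Pr(X>4c)+\Pr(Y\le k_0)\le e^{(e-5)c}+(k_0+1)\,c^{k_0}e^{-c}.
\]
This proves \eqref{eq:er2}. Both bounds also hold with $\gamma$ in place of
$\kappa$.

\subsection{A quadratic vertex with a loop}

\begin{proposition}\label{pr:loop}
Let $G$ consist of a driven edge from a source to $v$, a loop at $v$, and three
edges from $v$ to sinks. Give $v$ the complete dictionary of degree $2$. The single
driven edge forms a $\kappa$-admissible set, but the system is not structurally
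controllable.
\end{proposition}

\begin{proof}
We have $d_v^+=\kappa_v=4$, so the set is admissible. Let $x$ and $y$ be the states
of the driven edge and of the loop, and suppose that the system is controllable. By
Lemma~\ref{lem:obstruct}, the components of $F_v$ span a hyperplane $U$ of
$\spn\{x,y,x^2,xy,y^2\}$ with no nonzero member bounded below. Its intersection
with $\spn\{x,y,x^2+y^2\}$ has dimension at least two and has no member of degree
two, so $x,y\in U$. Including the damping term, write
\[
\dot y=a_1x^2+a_2xy+a_3y^2+a_4x+a_5y .
\]
The right-hand side lies in $U$. Below, $C$ denotes positive constants that do not
depend on the input.

If $a_1\ne0$, then $\sgn(a_1)\,\dot y\ge-C(1+y^2)$. So $y$ cannot move from $0$ to
$-\sgn(a_1)$ in arbitrarily short time.

If $a_1=0$ and $a_2\ne0$, put $y_0=-a_4/a_2$. Then
\[
\dot y=(y-y_0)\bigl(a_2x+a_3(y+y_0)+a_5\bigr)+a_3y_0^2+a_5y_0 ,
\]
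so one of the half-spaces $y\ge y_0$ and $y\le y_0$ is invariant.

If $a_1=a_2=0$, then $a_3y^2\in U$, so $a_3=0$. Trajectories from the origin then
satisfy $y(t)^2\le Ct\int_0^tx^2$ for $t\le1$. Some member of $U$ has coefficient
$1$ at $x^2$, since otherwise $U$ would contain $y^2$. The corresponding combination
$w$ of the outbound states obeys $\dot w+\tau_vw\ge x^2/2-C(1+y^2)$. For small $T$
this yields
\[
w(T)\ge(C^{-1}-CT^2)\int_0^Tx^2-CT\ge-CT .
\]
Each of the three cases contradicts controllability.
\end{proof}

\subsection{Unequal damping}

\begin{proposition}\label{pr:hard}
Suppose that each edge $e$ has its own prescribed positive integer damping term
$\tau_e$. Computing the minimum number of driver nodes for structural
controllability is then NP-hard, even for linear maps on acyclic networks.
\end{proposition}

\begin{proof}
We reduce from set cover, with sets $S_i$ that together contain every element $j$.
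Take vertices $s$, $t$, $v_i$, $w_j$ and edges
\[
a_i:s\to v_i,\qquad b_i:v_i\to t,\qquad c_{ij}:v_i\to w_j\ \ (j\in S_i),\qquad
d_j:w_j\to t .
\]
The edges $b_i$ and $d_j$ get damping $1$, and the others get pairwise distinct
integers greater than $1$. Let $m_{e'e}$ be the coefficient of $x_e$ in $F_{e'}$. By
the Hautus eigenvector test \cite{hautus69}, the system is uncontrollable if and
only if, for some $\lambda\in\mathbb{C}$, a nonzero vector $\eta$ vanishing on $B$
satisfies
\begin{equation}
(\tau_e-\lambda)\,\eta_e=\sum_{e'\in\Out(\operatorname{head}e)}m_{e'e}\,\eta_{e'}
\qquad(e\in E).
\label{eq:pbh}
\end{equation}

The vertex $s$ must be a driver node. Suppose that an element $j$ lies in $n_j$
sets, and that neither $w_j$ nor any $v_i$ with $j\in S_i$ is a driver node. Take
$\lambda=1$, and let $\eta$ be supported on $d_j$ and the edges $b_i$, $c_{ij}$ with
$j\in S_i$. There are $2n_j+1$ unknowns. Only the $2n_j$ equations of the edges
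$a_i$, $c_{ij}$ with $j\in S_i$ can be nontrivial, so a nonzero solution exists for
all coefficients. Hence every driver set yields a cover, after we discard $s$ and
$t$ and replace each $w_j$ by a set containing $j$.

Conversely, drive $s$ and the vertices $v_i$ of a cover, and take all $m_{e'e}=1$.
Let $\eta$ vanish on $B$ and satisfy \eqref{eq:pbh}. For each $j$, the equation of a
driven edge $c_{ij}$ gives $\eta_{d_j}=0$. Every edge $e$ leaving a vertex $v_i$ then
satisfies $(\tau_e-\lambda)\eta_e=0$. The edges leaving $v_i$ have distinct damping
terms, so $\eta$ is nonzero on at most one of them. The equation of $a_i$ says that
these values sum to zero. Thus $\eta=0$.

The minimum number of driver nodes is therefore one more than the size of a minimum
cover.
\end{proof}

\end{document}
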